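# Optimal retrieval of Boolean patterns from a Gaussian sea

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed Hebbian network stores $k$ Boolean and $p$ Gaussian patterns in the couplings of $N$ neurons. Its thermodynamics tells us when the network retrieves a Boolean pattern, but not whether the couplings still contain it. We determine the best overlap that any decoder, with unlimited computing time, can reach from the couplings and a noisy cue. The patterns are independent, with $p/N\to\alpha\neq1$ and $k/N\to\gamma<\infty$.

For $\alpha<1$ the optimal overlap tends to one, for every $\gamma$ and every cue of fixed positive quality. For $\alpha>1$ an imperfect cue no longer suffices. For all but countably many cue qualities, the optimal overlap is then given by a one-dimensional variational principle in which the loads enter only through $\alpha+\gamma$. Replica symmetry is not assumed. If the self-couplings are also known, retrieval from arbitrarily weak cues is possible at $p=N-1$ and impossible at $p=N$.

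## I. Introduction

An associative memory has a rule that writes patterns into synapses and a rule that reads them back. In the Hopfield model these are Hebb's rule and thermal relaxation, and together they are predicted to fail beyond about $0.14$ patterns per neuron [2]. This leaves open which of the two is responsible.

Motivated by the real weights of Boltzmann machines, Agliari, Barra, Longo and Tantari [1] studied $k$ Boolean patterns stored in a *sea* of $p=\alpha N$ Gaussian ones. At the replica symmetric level, with $k$ of order $\ln N$, they recovered the usual retrieval region. They conjectured that for $k=\gamma N$ one only has to replace $\alpha$ by $\alpha+\gamma$. The thermodynamic side of this picture has since been clarified. The free energy of the Hopfield model is now known, and all but one of its Boolean patterns can be made Gaussian without changing it [3]; see also [4,5].

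Here we ask when the Boolean signal survives the sea *for any reading rule at all*. A decoder receives the couplings and a cue, that is, a randomly corrupted copy of one Boolean pattern with mean overlap $m_0\in(0,1)$. Let $\mathfrak m_N$ be the largest expected overlap with that pattern that a decoder can reach. For every finite $\gamma\ge0$ we prove

$$
\lim_{N\to\infty}\mathfrak m_N=\begin{cases}1,&\alpha<1,\\[2pt] \mathbb E\max\{m_0,\ |\tanh(\lambda+\sqrt\lambda\,z)|\},&\alpha>1.\end{cases}
$$

Here $z$ is standard Gaussian, $\lambda=\bar q/(1-\bar q)$, and $\bar q$ maximizes the explicit function (7), which depends only on $m_0$ and $\alpha+\gamma$. The second line requires the maximizer to be unique, which holds for all but countably many $m_0$.

The two kinds of pattern therefore play very different roles. No finite Boolean load erases a memory while $\alpha<1$. Once $\alpha>1$, the other Boolean patterns are exactly as harmful as Gaussian ones. Retrieval for $\alpha<1$ tolerates weak noise on the couplings (Theorem 1). With the self-couplings known, the boundary is sharp to a single pattern (Theorem 3).

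The closest earlier results concern $k=1$. A Boolean vector planted in a proper random subspace can be found by lattice reduction [6,7]. Rank-one signals in rotationally invariant noise are studied by the replica method in [8]; see [9] for rectangular matrices. For extensive $k$ the noise is not rotationally invariant, and we face a matrix factorization problem of extensive rank with a discrete prior. For the analogous problem with Wigner noise, a transition between a universal phase and a factorization phase is supported by simulations and mean-field arguments [10,11].

Our main step is to show that, for every $\alpha>1$, the mixed couplings stay at bounded relative entropy from Gaussian ones once the diagonal is fixed. The remaining one-pattern problem is then deduced from a theorem on generalized linear models [12]. Several ideas are borrowed. Entropy chain rules for Wishart matrices appear in [13], where neurons are added one at a time. We add patterns instead, in the spirit of [11,14]. The second moment method for spiked matrices follows [15], and differentiating an entropy with respect to a channel follows [16].

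### A. Hebbian couplings and Wishart matrices

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. We use standard facts on Wishart matrices [17], and on extreme singular values and concentration on the sphere [18].

Let $\mathcal W_n$ be the law of $ZZ^T$, where $Z$ is an $N\times n$ standard Gaussian matrix. For $n\ge N$ it has density

$$
w_n(B)\propto(\det B)^{(n-N-1)/2}e^{-\operatorname{tr}B/2},\qquad B\succ0.\tag{1}
$$

Given its diagonal, $B$ is the Gram matrix of independent, uniformly oriented vectors. Its determinant is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-N+1}$, and $y^TB^{-1}y$ has the law of $|y|^2/\chi^2_{n-N+1}$.

Let $n>N$, let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\Xi$ be an $N\times n$ matrix with $\Xi\Xi^T=B\succ0$. Then $\Xi u$ has density

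$$
g_B(y)=c_{n,N}(\det B)^{-1/2}(1-y^TB^{-1}y)^{(n-N-2)/2}\,\mathbf 1\{y^TB^{-1}y<1\}.\tag{2}
$$

Writing $\varphi_N$ for the standard Gaussian density on $\mathbb R^N$, we obtain

$$
\ell_y(B):=\frac{w_{n-1}(B-yy^T)}{w_n(B)}=\frac{g_B(y)}{\varphi_N(y)}.\tag{3}
$$

Indeed, the two sides are proportional and both integrate to one against $w_n(B)\varphi_N(y)$. In terms of $W=B-yy^T\succ0$,

$$
\ell_y(B)=e^{|y|^2/2}\,(1+y^TW^{-1}y)^{-(n-N-1)/2}\,\frac{\mathbb E_{\mathcal W_{n-1}}\det^{1/2}}{(\det W)^{1/2}}.\tag{4}
$$

## II. Decoders for mixed Hebbian networks

**Definition 1.** Let $X=(x^1,\dots,x^k)$ be uniform on $\{\pm1\}^{N\times k}$, with $k\ge1$. Let $G$ be an independent $N\times p$ standard Gaussian matrix. The mixed network is given by

$$
K=XX^T+GG^T,\qquad J_{ij}=K_{ij}/N\quad(i\ne j).
$$

Thus $J$ contains the couplings of [1], while $K$ also contains the self-couplings. We put $n=k+p$ and $a=\alpha+\gamma$. The pattern to be retrieved is $x=x^1$.

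It is useful to allow cues whose reliability varies from site to site.

**Definition 2.** Let $\varpi$ be a probability measure on $[0,1]$. Independently at each site, draw $b_i\sim\varpi$. Set $\eta_i=b_ix_i$ with probability $(1+b_i)/2$, and $\eta_i=-b_ix_i$ otherwise. We call $\eta$ the *cue*. A cue of *quality* $m_0$ is one with $\varpi=\delta_{m_0}$.

We have $\mathbb P(x=\sigma\mid\eta)=\prod_i(1+\eta_i\sigma_i)/2$. If $\varpi'$ stochastically dominates $\varpi$, a $\varpi$-cue can be simulated from a $\varpi'$-cue.

**Definition 3.** A *decoder* is a possibly randomized function $\hat\sigma(J,\eta)\in\{\pm1\}^N$. The *optimal Mattis magnetization* and the *residual entropy* are

$$
\mathfrak m_N(\varpi)=\sup_{\hat\sigma}\frac1N\mathbb E\,\hat\sigma\cdot x=\mathbb E\big|\mathbb E[x_1\mid J,\eta]\big|,\qquad \mathcal H_N(\varpi)=\frac1NH(x\mid J,\eta).
$$

The answer will involve a single neuron. A sign with mean $m$ has entropy $\ln2-\iota(m)$, where

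$$
\iota(m)=\sum_{r\ge1}\frac{m^{2r}}{2r(2r-1)}.
$$

Suppose a sign has prior mean $M$ and we receive a cue of reliability $b$. Bayes' rule gives

$$
\text{remaining entropy}=\ln2-\iota(M)-\iota(b)+\iota(bM),\qquad \text{optimal overlap}=\max\{|M|,b\}.\tag{5}
$$

**Definition 4.** Let $x_0$ be a uniform sign with cue $\eta_0$, and let $z$ be an independent standard Gaussian. For $q\in[0,1)$ set $y_q=\sqrt q\,x_0+\sqrt{1-q}\,z$ and $M_q=\mathbb E[x_0\mid y_q]$. For $a>1$ define

$$
\psi_a(q)=\tfrac12\big[aq+(a-1)\ln(1-q)\big],\tag{6}
$$

$$
\mathcal A(q;a,\varpi)=H(x_0\mid\eta_0,y_q)+\psi_a(q)-\psi_a(1/a).\tag{7}
$$

The variable $x_0M_q$ has the law of $\tanh(\lambda+\sqrt\lambda z)$ with $\lambda=q/(1-q)$. The entropy in (7) is the average of the entropy in (5) over $M=M_q$ and $b\sim\varpi$. Both this entropy and $\psi_a$ are nonincreasing for $q\ge1/a$, the latter strictly. Hence all maximizers of $\mathcal A$ lie in $[0,1/a]$.

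## III. Sum rules for the residual entropy

Both phases are treated by adding the Boolean patterns one at a time. For $\alpha<1$, this turns a rough bound on the entropy of all patterns into a bound for a single one. For $\alpha>1$, it controls the relative entropy between the mixed network and a Gaussian one. The longer estimates are in the appendices.

### A. A shallow sea

For $\tau>0$, define the noisy couplings

$$
Y_{ij}=J_{ij}+\tau z_{ij}/\sqrt N\qquad(i<j),
$$

with independent standard Gaussians $z_{ij}$. This noise is of the same order in $N$ as the couplings of an extensively loaded network. In Appendix A we prove the following.

**Proposition 1.** *Let $p/N\to\alpha\in(0,1)$ and $k/N\to\gamma\in(0,\infty)$. For every $\delta>0$ there is $\tau>0$ such that $H(X\mid Y)\le\delta N^2$ for large $N$.*

**Theorem 1.** *Fix $\alpha<1$, $\gamma<\infty$, $m_0>0$ and $\varepsilon>0$. There is $\tau>0$ with the following property. For large $N$, all $p\le\alpha N$ and all $1\le k\le\gamma N$, some decoder that sees only $Y$ and a cue of quality $m_0$ has expected overlap at least $1-\varepsilon$. In particular $\mathfrak m_N(\delta_{m_0})\to1$.*

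*Proof.* The decoder can add independent patterns, and noise, to the couplings. We may therefore assume $p=\lfloor\alpha N\rfloor$ and $k=\lfloor\gamma N\rfloor$ with $\alpha,\gamma>0$.

Let $Y^{(j)}$ be the noisy couplings with $j$ Boolean patterns, and put $e_j=H(x^j\mid Y^{(j)})$. By symmetry and data processing, $e_j$ is nondecreasing. The chain rule gives the sum rule

$$
H(x^1,\dots,x^{2k}\mid Y^{(2k)})=\sum_{j=1}^{2k}e_j\ge k\,e_k.
$$

By Proposition 1, $H(x\mid Y)/N=e_k/N$ is as small as we wish if $\tau$ is small.

Put $\delta'=m_0^2\varepsilon/16$ and

$$
\mathcal L=\{\sigma:\ \mathbb P(x=\sigma\mid Y)\ge e^{-\delta'N}\}.
$$

Then $|\mathcal L|\le e^{\delta'N}$. Markov's inequality gives $\mathbb P(x\notin\mathcal L)\le e_k/(\delta'N)\le\varepsilon/8$ for small $\tau$.

The decoder outputs an element of $\mathcal L$ maximizing $\sigma\cdot\eta$. Condition on $x$ and $Y$. If $\sigma$ differs from $x$ at $d\ge\varepsilon N/4$ sites, Hoeffding's inequality gives

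$$
\mathbb P(\sigma\cdot\eta\ge x\cdot\eta)\le e^{-m_0^2d/2}\le e^{-2\delta'N}.
$$

A union bound over $\mathcal L$ shows that the overlap is at least $1-\varepsilon/2$ with probability at least $1-\varepsilon/8-o(1)$. ∎

### B. A deep sea

Let $P$ be the law of $K$. Let $Q$ be the law of the Gram matrix obtained by giving each row of $(X,G)$ an independent uniform direction while keeping its length. The diagonal has the same law under $P$ and $Q$. Given the diagonal, $Q$ coincides with $\mathcal W_n$.

**Proposition 2.** *Fix $\delta>0$ and suppose $(1+\delta)N\le p\le n\le N/\delta$. Then $D(P\|Q)\le C(\delta)$ for large $N$.*

*Proof.* Condition on the lengths $\rho_i$ of the rows of $G$, which is the same as conditioning on the diagonal. Let $P_j,Q_j$ be the conditional laws with $j$ Boolean patterns, so that $P_0=Q_0$.

Let $Q_j'$ be the law of $B+xx^T$, where $B\sim Q_{j-1}$ and $x$ is an independent Boolean pattern. Put $L_j=dQ'_j/dQ_j$. The same operation maps $P_{j-1}$ to $P_j$. Data processing and Jensen's inequality therefore give

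$$
D(P_j\|Q_j)=D(P_j\|Q_j')+\mathbb E_{P_j}\ln L_j\le D(P_{j-1}\|Q_{j-1})+\ln\mathbb E_{P_j}L_j.\tag{8}
$$

By (1), the density of the off-diagonal entries under $Q_j$ is proportional to $(\det B)^{(p+j-N-1)/2}$. Since $\det(B-xx^T)=(1-x^TB^{-1}x)\det B$, it follows that

$$
L_j(B)=\frac{\mathbb E_x\,g_B(x)}{\mathbb E_{Q_j}\mathbb E_x\,g_B(x)},
$$

with $g_B$ as in (2) in dimension $p+j$.

The average of $g_B$ over $B=\Xi\Xi^T$ is the density of $\Xi u$. We can also compute this density by conditioning on $u$, which makes the coordinates of $\Xi u$ independent and symmetric. Under $P_j$, let $d_i(u)$ be the density of the $i$-th coordinate at the point $1$. Under $Q_j$, that density is $\mathbb E_ud_i(u)$.

Both expressions for the density of $\Xi u$ are continuous, by dominated convergence. For the first, $(\det B)^{-1/2}$ is integrable under each $Q_j$, and under $P_j$ because $B\succeq GG^T\sim Q_0$. For the second, use (B1) and (B2) below. The two expressions thus agree at the vertices of the cube. With $h_i=d_i/\mathbb E_ud_i$, Hölder's inequality yields

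$$
\mathbb E_{P_j}L_j=\mathbb E_u\prod_{i=1}^Nh_i(u)\le\prod_{i=1}^N\big(\mathbb E_uh_i^N\big)^{1/N}.
$$

Each factor concerns a single neuron. In Appendix B we show that, uniformly in $j$,

$$
\mathbb E_{\rho_i}\ln\mathbb E_uh_i^N\le C/N.\tag{9}
$$

Now average (8) over the $\rho_i$ and sum over $j\le k\le N/\delta$. ∎

We next compare the mixed network with $K^\circ=xx^T+W$, where $W\sim\mathcal W_{n-1}$ is independent of $(x,\eta)$. In $K^\circ$ every pattern except the target is Gaussian.

**Proposition 3.** *Let $p/N\to\alpha\in(1,\infty)$ and $k/N\to\gamma<\infty$. For every $\varpi$, both $H(x\mid J,\eta)$ and $H(x\mid K,\eta)$ equal $H(x\mid K^\circ,\eta)+o(N)$.*

*Proof.* For $B\succ0$ introduce the Gibbs measure

$$
\omega_{B,\eta}(\sigma)\propto\mathbb P(x=\sigma\mid\eta)\,(1-\sigma^TB^{-1}\sigma)_+^{(n-N-2)/2}.\tag{10}
$$

Take it to be uniform whenever this formula does not define it, and put $\Psi(B)=-\ln\omega_{B,\eta}(x)$.

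Write $K=xx^T+K'$, and let $P,Q$ now refer to $K'$. If $K'$ had law $\mathcal W_{n-1}$, then $\omega_{K,\eta}$ would be the exact posterior of $x$. The same holds for the law $Q$. Indeed, $dQ/d\mathcal W_{n-1}$ depends only on the diagonal, and the diagonal of $K-\sigma\sigma^T$ does not depend on $\sigma$. The chain rule for the joint law of $(x,K,\eta)$ now gives

$$
\mathbb E\Psi(K)-H(x\mid K,\eta)=\mathbb E\,D\big(\mathrm{Law}(x\mid K,\eta)\,\|\,\omega_{K,\eta}\big)\le D(P\|Q)\le C.\tag{11}
$$

Let $\hat K$ be $K$ with every diagonal entry replaced by $n$. It is a function of $J$. Then

$$
\mathbb E[\Psi(K)\wedge N]-C\le H(x\mid K,\eta)\le H(x\mid J,\eta)\le\mathbb E[\Psi(\hat K)\wedge N]+\ln2.\tag{12}
$$

The last step is Gibbs' inequality for the equal mixture of $\omega_{\hat K,\eta}$ and the uniform measure.

Since $\omega_{K^\circ,\eta}$ is an exact posterior, $\mathbb P(\Psi(K^\circ)>t)\le2^Ne^{-t}$. Hence $\mathbb E[\Psi(K^\circ)\wedge N]=H(x\mid K^\circ,\eta)+o(1)$. It remains to find a coupling under which $\Psi(K)$ and $\Psi(\hat K)$ equal $\Psi(K^\circ)+o(N)$ in probability.

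*The coupling.* Rescale the rows and columns of $K'$ so that its diagonal becomes a fresh sample of independent $\chi^2_{n-1}$ variables. This changes $K'$ by $o(N)$ in norm, in probability. The operation maps $Q$ to $\mathcal W_{n-1}$, so the image $\tilde P$ of $P$ satisfies $D(\tilde P\|\mathcal W_{n-1})\le C$.

Give an $N\times(n-1)$ matrix $\tilde Z$ the density $(d\tilde P/d\mathcal W_{n-1})(\tilde Z\tilde Z^T)$ with respect to the standard Gaussian measure. Then $\tilde Z\tilde Z^T\sim\tilde P$, and the relative entropy is unchanged. By Talagrand's inequality [19], a law at relative entropy $D$ from a standard Gaussian can be coupled to it with mean square distance at most $2D$. We obtain a Gaussian $Z$ with $\mathbb E\|\tilde Z-Z\|_F^2\le C$. With $W=ZZ^T$, both $\|K-K^\circ\|$ and $\|\hat K-K^\circ\|$ are $o(N)$ in probability.

*Continuity of $\Psi$.* With probability tending to one, $W\succeq cN\,\mathrm{Id}$, and the cue gives $x$ conditional probability at least $e^{-N}$. In that case

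$$
1-x^T(K^\circ)^{-1}x=(1+x^TW^{-1}x)^{-1}\ge c.
$$

Moreover, $\sigma^TB^{-1}\sigma$ varies by $o(1)$, uniformly in $\sigma$, as $B$ ranges over $K,\hat K,K^\circ$.

The exponent in (10) is of order $N$. So, for a small enough constant $c'$, the configurations with $1-\sigma^T(K^\circ)^{-1}\sigma\le c'$ have negligible total weight compared with $\sigma=x$, for all three matrices. Every other weight changes by a factor $e^{o(N)}$. Thus $\Psi$ changes by $o(N)$. ∎

For the one-pattern problem we use the following case of [12, Theorem 1].

> Let $A$ be an $N'\times n$ standard Gaussian matrix with $N'/n\to r\in(0,\infty)$, and let $w\sim\mathcal N(0,\mathrm{Id}/n)$ be independent of it. Draw labels $\Theta_i$ independently from $\pi(\cdot\mid A_i\cdot w)$, where $\pi(\cdot\mid s)$ is a law on a finite set depending continuously on $s$. Then
> $$\frac1nH(\Theta\mid A)\to\inf_{0\le q<1}\Big\{rH(\Theta_0\mid V)-\tfrac12\big[q+\ln(1-q)\big]\Big\},\tag{13}$$
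> where $\Theta_0\sim\pi(\cdot\mid\sqrt q\,V+\sqrt{1-q}\,V')$ and $V,V'$ are independent standard Gaussians.

If $\pi$ is Lipschitz, (13) also holds with $u=w/|w|$ in place of $w$. Indeed, the two label sequences can be coupled to differ at each site with probability $O(n^{-1/2})$. By Fano's inequality their conditional entropies differ by $o(n)$.

**Proposition 4.** *If $n/N\to a\in(1,\infty)$, then $\frac1NH(x\mid K^\circ,\eta)\to\max_q\mathcal A(q;a,\varpi)$ for every $\varpi$.*

*Proof.* Rounding the $b_i$ up and down, and using (5), we may assume that $\varpi$ has finite support.

*Smoothing.* Let $u$ be uniform on the unit sphere of $\mathbb R^n$. Let $A^0$ have rows $x_iu+(\mathrm{Id}-uu^T)g_i$, with independent standard Gaussian vectors $g_i$. For $0<t<1$ put $A^t=\sqrt{1-t}\,A^0+\sqrt t\,Z$, with $Z$ standard Gaussian. Define

$$
F_N^t(\varpi)=\frac1N\mathbb E\,D\big(\mathrm{Law}(A^t\mid\eta)\,\|\,\mathrm{Law}(Z)\big).
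$$

Given $x$, the matrix $A^0$ is invariant under right rotations and its Gram matrix has the law of $K^\circ$. So $A^0$ and $K^\circ$ carry the same information about $x$. Also,

$$
\tfrac1NI(x;A^t\mid\eta)=F_N^t(\delta_1)-F_N^t(\varpi).\tag{14}
$$

Data processing, applied both to $F_N^t$ and to (14), gives

$$
0\le F_N^0(\varpi)-F_N^t(\varpi)\le F_N^0(\delta_1)-F_N^t(\delta_1).\tag{15}
$$

In (4), $x^TW^{-1}x$ has the law of $N/\chi^2_{n-N}$, and the expected logarithm of the last factor is $O(1)$. Therefore

$$
F_N^0(\delta_1)=\tfrac1N\mathbb E\ln\ell_x(K^\circ)\to\tfrac12-\tfrac{a-1}2\ln\tfrac a{a-1}=\psi_a(1/a).\tag{16}
$$

*Rejection sampling.* Fix $t\in(0,1)$. For each cue value $e$, of probability $\pi_e$, let $f_e$ be the density of $y_{1-t}$ given $\eta_0=e$, relative to the standard Gaussian law. It is bounded and Lipschitz. Given $u$ and $\eta$, the rows of $A^t$ are independent, with densities $f_{\eta_i}(A_i\cdot u)$ relative to the standard Gaussian.

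For small $\varepsilon$, take $N'=\lfloor N/\varepsilon\rfloor$ Gaussian rows $A_i$. Label them according to

$$
\pi(e\mid s)=\varepsilon\pi_ef_e(s),\qquad\pi(\emptyset\mid s)=1-\varepsilon\sum_e\pi_ef_e(s),\qquad s=A_i\cdot u.
$$

The labels are independent and identically distributed, and are independent of $u$. The rows not labelled $\emptyset$ are distributed, jointly with their labels, as rows of $A^t$ with their cues. Their number differs from $N$ by $O(\sqrt N)$ on average.

By the chain rule and convexity, adding a row increases the relative entropy by at most its relative entropy given $u$. This is $O(1)$ for an accepted row and $O(\varepsilon^2)$ for a row labelled $\emptyset$, with constants depending on $t$. Hence

$$
I(A;\Theta)=\mathbb E\,D\big(\mathrm{Law}(A\mid\Theta)\,\|\,\mathrm{Law}(A)\big)=NF_N^t(\varpi)+O(\varepsilon N)+o(N).
$$

In the same way $I(\Theta_0;V)=\varepsilon\,\mathcal D((1-t)q)+O(\varepsilon^2)$, uniformly in $q$, where

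$$
\mathcal D(q)=\mathbb E\,D\big(\mathrm{Law}(y_q\mid\eta_0)\,\|\,\mathcal N(0,1)\big)=-\tfrac12\ln(1-q)-I(x_0;y_q\mid\eta_0).
$$

Insert (13) into $I(A;\Theta)=N'H(\Theta_0)-H(\Theta\mid A)$ and let $\varepsilon\to0$. We get

$$
\lim_NF_N^t(\varpi)=\sup_q\Big\{\tfrac a2\big[q+\ln(1-q)\big]+\mathcal D((1-t)q)\Big\}.
$$

*Removing the smoothing.* The function $\mathcal D$ is continuous and nondecreasing. As $t\downarrow0$, the last supremum therefore increases to $\sup_q\{\psi_a(q)-I(x_0;y_q\mid\eta_0)\}$. For $\varpi=\delta_1$ this equals $\psi_a(1/a)$, in agreement with (16). By (15), the same supremum is the limit of $F_N^0(\varpi)$ for every $\varpi$. Now use (14) at $t=0$. ∎

We can now state the main theorem.

**Theorem 2.** *Let $p/N\to\alpha\in(1,\infty)$ and $k/N\to\gamma\in[0,\infty)$, and put $a=\alpha+\gamma$. For every $\varpi$,*

$$
\lim_{N\to\infty}\mathcal H_N(\varpi)=\max_{0\le q\le1/a}\mathcal A(q;a,\varpi).\tag{17}
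$$

*For all but countably many $m_0\in(0,1)$, the function $\mathcal A(\cdot\,;a,\delta_{m_0})$ has a unique maximizer $\bar q$. Whenever it does,*

$$
\lim_{N\to\infty}\mathfrak m_N(\delta_{m_0})=\mathbb E\max\big\{m_0,\ |\tanh(\lambda+\sqrt\lambda\,z)|\big\}<1,\qquad\lambda=\frac{\bar q}{1-\bar q},\tag{18}
$$

*and $\bar q$ satisfies the self-consistency equation*

$$
(1-\bar q)(1-a\bar q)=1-\sum_\pm\frac{1\pm m_0}2\,\mathbb E\tanh\big(\lambda+\sqrt\lambda\,z\pm\operatorname{artanh}m_0\big).\tag{19}
$$

*The same holds if the decoder is given $K$ instead of $J$.*

*Proof.* Propositions 3 and 4 give (17), for $J$ and for $K$. The rest of the proof is the same in both cases.

*Uniqueness.* By (5), $q$ and $\varpi$ interact in $\mathcal A$ only through $\int\mathbb E\,\iota(bM_q)\,\varpi(db)$. The even moments of $M_q$ are nondecreasing in $q$, and the second is strictly increasing. So if $\varpi'\neq\varpi$ stochastically dominates $\varpi$, the difference $\mathcal A(q;a,\varpi')-\mathcal A(q;a,\varpi)$ is strictly increasing in $q$. Every maximizer for $\varpi'$ is then at least every maximizer for $\varpi$. Along any strictly monotone one-parameter family of cues, the maximizer is thus unique except at countably many parameters.

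*The cavity magnetization.* Suppose first that $\varpi$ has a unique maximizer $\bar q$, and that $\varpi$ is at least a positive multiple of Lebesgue measure on some interval. Let $\nu_-,\nu_+$ be uniform laws on two subintervals, with $\nu_+$ to the right of $\nu_-$. Put $\nu=\nu_+-\nu_-$ and $M=\mathbb E[x_1\mid J,\eta_2,\dots,\eta_N]$.

In the decomposition $H(x\mid J,\eta)=H(x_1\mid J,\eta)+H(x\mid x_1,J,\eta)$, only the first term depends on the channel at site $1$. Exchangeability and (5) then give, for $t$ near zero,

$$
\frac d{dt}\mathcal H_N(\varpi+t\nu)=\int\big[\mathbb E\,\iota(bM)-\iota(b)\big]\,\nu(db),\tag{20}
$$

where $M$ is computed with the cue $\varpi+t\nu$.

Increasing $t$ improves the cue, and $m\mapsto\int\iota(bm)\nu(db)$ is convex. By conditional Jensen, (20) is nondecreasing, so $\mathcal H_N$ is convex in $t$. Its limit (17) is a maximum of affine functions of $t$, with a unique maximizer at $t=0$. The limit is therefore differentiable there, and its derivative is (20) with $M_{\bar q}$ in place of $M$.

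Derivatives of convex functions converge at such a point. So along any subsequence on which $M$ converges in law, $\lim\mathbb E\,\iota(bM)-\mathbb E\,\iota(bM_{\bar q})$ is constant for $b$ in an interval. This is a power series in $b$, so all even moments agree. Thus $|M|\to|M_{\bar q}|$ in law, and (5) gives

$$
\mathfrak m_N(\varpi)\to\int\mathbb E\max\{b,|M_{\bar q}|\}\,\varpi(db).
$$

*A cue of quality $m_0$.* This cue lies between the cues

$$
(1-t)\delta_{m_0}+t\,\mathrm{Unif}[0,m_0]\qquad\text{and}\qquad(1-t)\delta_{m_0}+t\,\mathrm{Unif}[m_0,1].
$$

The previous step applies to both for all but countably many $t\in(0,1)$. As $t\downarrow0$, their maximizers converge to the unique maximizer for $\delta_{m_0}$. Since $\mathfrak m_N$ is monotone in the cue, (18) follows.

Finally, the relation between information and mean square error [20] gives

$$
2(1-q)^2\,\partial_q\mathcal A=(1-q)(1-aq)-\mathbb E\operatorname{Var}(x_0\mid\eta_0,y_q).
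$$

This is positive at $q=0$ and negative at $q=1/a$. So $\bar q$ is a stationary point, which is (19). ∎

**Remark 1.** For optimal retrieval, the rule $\alpha\to\alpha+\gamma$ holds when $\alpha>1$ and fails when $\alpha<1<\alpha+\gamma$. Since $\lambda<1/(\alpha+\gamma-1)$, the optimal overlap jumps at $\alpha=1$ whenever $\gamma>0$ and $0<m_0<1$.

**Remark 2.** By (11), for $\alpha>1$ the posterior given $(K,\eta)$ is at bounded expected relative entropy from the Gibbs measure (10). That measure describes a network whose external field comes from the cue and whose energy involves the *inverse* Hebbian matrix.

### C. The boundary

**Theorem 3.** *Suppose the decoder is given $K$.*

1. *If $p\le N-1$, then $K$ almost surely determines $XX^T$. For $k=O(N)$, the optimal overlap tends to one for every fixed $m_0>0$. For $k\le(1-\delta)N$ with $\delta>0$ fixed, all Boolean patterns can be recovered without a cue, up to signs and order, with probability tending to one.*
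2. *If $p\ge N\ge2$, then for every $k$, every $m_0\in[0,1]$, every $\varepsilon\in(0,1]$ and every decoder,*
$$
\mathbb P\Big(\max_{\mu\le k}|\hat\sigma\cdot x^\mu|\ge\varepsilon N\Big)\le kN^C\exp\big\{N(m_0^2/2-c\,\varepsilon^4)\big\},
$$
*with absolute constants $c,C>0$.*

*Proof.* Fix a symmetric matrix $\Delta\ne0$ and a unit vector $v$ with $v^T\Delta v\neq0$. Suppose $G$ has orthogonal columns of length $t$, all perpendicular to $v$. The compression of $GG^T+\Delta$ to the span of $v$ and these columns has determinant $t^{2p}(v^T\Delta v+o(1))$ as $t\to\infty$. So some minor of order $p+1$ is a nonzero polynomial in $G$, and $\operatorname{rank}(GG^T+\Delta)>p$ almost surely.

There are finitely many Boolean matrices $X'$. Almost surely, then, $\operatorname{rank}(K-X'X'^T)\le p$ only if $X'X'^T=XX^T$. This proves the first claim, and Theorem 1 with $p=0$ gives the second.

The range of $XX^T$ is the span of the patterns. For $k\le(1-\delta)N$, Odlyzko's theorem [21] says that, with probability tending to one, this span contains no vertex of the cube other than the $\pm x^\mu$. This gives the third claim.

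Part 2 is proved in Appendix C. ∎

## IV. Conclusions

The couplings of a mixed Hebbian network retain the Boolean patterns far beyond the retrieval region of thermal relaxation. Below one Gaussian pattern per neuron, a cue of any fixed positive quality restores a Boolean pattern almost exactly, whatever the finite Boolean load. Above that value, the other Boolean patterns act as part of the sea. The best possible performance is then given by (17) and, for a unique maximizer, by (18).

We have not determined the limiting overlap on the line $\alpha=1$, beyond Theorem 3, nor at the exceptional cue qualities. Our decoders use exhaustive search, and it remains open how much of this performance can be reached in polynomial time.

## Appendix A. Counting the compatible patterns

We prove Proposition 1, using the following small-ball estimate.

**Lemma.** *For all $t,R>0$ there is $\theta>0$ with the following property. Let $F,F'$ be deterministic matrices, where $F$ has at most $N$ rows, $\|F\|\le1/t$ and $\|F\|_F^2\ge tN$. Let $Z$ be standard Gaussian with at least $tN$ columns. Then*
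$$
\mathbb P(\|FZ-F'\|_F\le\theta N)\le e^{-RN^2}.
$$

*Proof.* At least $t^3N/2$ singular values of $F$ are at least $\sqrt{t/2}$. A projection of $FZ$ therefore has $d\ge t^4N^2/2$ independent Gaussian coordinates, each of variance at least $t/2$. Multiplying their maximal density by the volume of a ball of radius $\theta N$ gives the bound $(C\theta^2/t^5)^{d/2}$. ∎

**Step 1: removing the sea.** We show that, for every $\delta_1>0$ and small enough $\tau$, some Boolean matrix $X'=X'(Y)$ satisfies

$$
\|XX^T-X'X'^T\|_F^2\le\delta_1N^3\tag{A1}
$$

with probability tending to one.

Let $\hat Y$ be the symmetric matrix with off-diagonal entries $NY_{ij}$ and diagonal entries $n$. With probability tending to one,

$$
\|\hat Y-XX^T-GG^T\|\le3\tau N,\qquad\|X\|,\|G\|\le C_0\sqrt N.
$$

Choose any Boolean $X'$ such that $(X',G')$ obeys the same bounds for some $N\times p$ matrix $G'$.

Fix $r\ge3$ with $1-1/r>\alpha$, and split the neurons into $r$ nearly equal blocks. For the complement $I$ of each block, we may assume that the submatrix $G_I$ has least singular value at least $c\sqrt N$.

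Now fix $X,X'$ obeying the norm bounds and violating (A1). Put $\Delta=XX^T-X'X'^T$ and $U=GG^T+\Delta$. There are at most $2^{Nk}$ choices of $X'$. It therefore suffices to bound by $3e^{-(\gamma+1)N^2}$ the probability that $G$ has the properties above and

$$
\|U-G'G'^T\|\le6\tau N\quad\text{for some }G'\text{ with }\|G'\|\le C_0\sqrt N.\tag{A2}
$$

Every entry lies in $I\times I$ for at least $r-2$ choices of $I$. Fix one with $\|\Delta_{II}\|_F^2\ge\delta_1N^3/3$. Let $\Pi$ project onto the orthogonal complement of the top $p$ eigenvectors of $U_{II}$. It depends on $G$ only through $G_I$.

Under (A2), Weyl's inequality gives $\|\Pi U_{II}\|\le6\tau N$. Hence $\|\Pi G'_I\|^2\le12\tau N$, and

$$
\|\Pi G_IG_{I^c}^T+\Pi\Delta_{II^c}\|=\|\Pi U_{II^c}\|\le C\sqrt\tau N.\tag{A3}
$$

We distinguish two cases, with a small constant $t$ and $\tau\le t$.

*Case $\|\Pi G_I\|_F^2<tN^2$.* Let $\Pi_0$ project onto the orthogonal complement of the range of $G_I$. The two projections have equal rank, so

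$$
\|\Pi-\Pi_0\|_F^2=2\|\Pi(\mathrm{Id}-\Pi_0)\|_F^2\le CtN.
$$

It follows that $\|\Pi_0\Delta_{II}\|_F=\|\Pi_0U_{II}\|_F\le C\sqrt t\,N^{3/2}$.

The projection $\Pi_0$ has the law of the projection onto the range of a Gaussian matrix $Z$ with $|I|-p\ge cN$ columns. This range is independent of $\|Z\|$, and $\|Z\|\le3\sqrt N$ with probability at least $1/2$. So this case has probability at most

$$
2\,\mathbb P\big(\|N^{-1}\Delta_{II}Z\|_F\le C\sqrt t\,N\big).
$$

By the lemma, whose parameter here depends on $\delta_1$ but not on $t$, this is at most $2e^{-(\gamma+1)N^2}$ for small $t$. Fix such a $t$.

*Case $\|\Pi G_I\|_F^2\ge tN^2$.* Condition on $G_I$ and apply the lemma with $F=\Pi G_I/\sqrt N$ and $Z=G_{I^c}^T$. For small $\tau$, the event (A3) has probability at most $e^{-(\gamma+1)N^2}$.

This proves (A1).

**Step 2: counting factorizations.** Fix a small $\delta_2>0$, and let $A$ consist of the first $m=\lceil\delta_2N\rceil$ rows of $X$. For some $\theta>0$, with probability tending to one,

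$$
|Av|^2\ge\theta N^2\quad\text{for all }v\in\{0,\pm2\}^k\text{ with at least }\delta_2k\text{ nonzero entries}.\tag{A4}
$$

Indeed, a binomial estimate gives $\mathbb P(|A_i\cdot v|\le\theta'\sqrt N)\le C\theta'$ for large $N$, with $C=C(\delta_2,\gamma)$. This happens in at least half of the rows with probability at most $2^m(C\theta')^{m/2}$. For small $\theta'$, that bound survives a union over the $3^k$ vectors $v$.

Given $Y$, consider all Boolean matrices satisfying (A1) and (A4). If two of them, $X_1$ and $X_2$, have the same first $m$ rows $A$, then $\|A(X_1-X_2)^T\|_F^2\le4\delta_1N^3$. Take $\delta_1=\theta\delta_2/4$. Then at most $\delta_2N$ of their rows differ in $\delta_2k$ or more places. So $X_1$ and $X_2$ differ in at most $2\delta_2Nk$ entries.

The number of such matrices is therefore at most $2^{mk}(e/2\delta_2)^{2\delta_2Nk}$. The true $X$ is among them with probability tending to one. Fano's inequality proves Proposition 1 on taking $\delta_2$ small. ∎

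## Appendix B. Calculating the average over the sphere

We prove (9). In this appendix $n=p+j$, and we drop the index $i$. Put

$$
\kappa=\rho^2/p,\qquad s^2=\sum_{l>j}u_l^2,\qquad T_4=\sum_{l\le j}u_l^4,\qquad T_6=\sum_{l\le j}u_l^6.
$$

Let $f_p$ be the density of a coordinate of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^p$. Then $d(u)$ is the density at $1$ of

$$
\sum_{l\le j}u_l\epsilon_l+s\sqrt\kappa\,\xi,
$$

where the $\epsilon_l$ are uniform signs and $\xi\sim f_p$, all independent. Since $f_p\le1$, this density is everywhere at most $1/(s\sqrt\kappa)$. In particular

$$
d(u)\le1/(s\sqrt\kappa).\tag{B1}
$$

Its mean $\bar d=\mathbb E_ud$ is the density at $1$ of $\sqrt{j+\rho^2}\,u_1$, and $h=d/\bar d$.

Put $r=(1+\delta/2)N$. If $v$ is the norm of a fixed set of $n'\ge p$ coordinates of $u$, then

$$
\mathbb E\,v^{-r}=\frac{\Gamma(\frac{n'-r}2)\,\Gamma(\frac n2)}{\Gamma(\frac{n'}2)\,\Gamma(\frac{n-r}2)}.\tag{B2}
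$$

This is at most $C^N$ in general, and it is bounded when $n-n'$ is bounded.

**Atypical lengths.** The explicit density of $u_1$ gives $-\ln\bar d\le\ln2+\frac12\ln(j+\rho^2)+n/(2\rho^2)$. With (B1) and (B2),

$$
0\le\ln\mathbb E_uh^N\le CN(\ln N+\kappa+1/\kappa).
$$

Since $\mathbb P(|\kappa-1|>N^{-1/4})\le2e^{-c\sqrt N}$, these lengths contribute $o(1/N)$ to (9).

From now on assume $|\kappa-1|\le N^{-1/4}$, and put $\zeta=1+N(\kappa-1)^2\le2\sqrt N$. As $\mathbb E\zeta^2\le C$, it suffices to prove

$$
\mathbb E_uh^N\le1+C\zeta^2/N.\tag{B3}
$$

**A local expansion.** Let $\phi_V$ be the density of $\mathcal N(0,V)$, and let $\phi=\phi_1$. Stirling's formula applied to $f_p(y)\propto(1-y^2/p)_+^{(p-3)/2}$ gives, uniformly on $\mathbb R$,

$$
f_p=\phi-\phi^{(4)}/(4p)+O(p^{-2}).
$$

In particular $\bar d=\phi(1)+o(1)$. Also, for all real $t$,

$$
\Big|\prod_{l\le j}\cos(u_lt)-e^{-(1-s^2)t^2/2}\Big(1-\frac{T_4t^4}{12}\Big)\Big|\le C(T_6t^6+T_4^2t^8).
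$$

For $T_4t^4\le1$ this follows by expanding $\ln\cos$, and otherwise it is trivial. Note that $T_4^2\le T_6$.

Fix $s_0>0$. For $s\ge s_0$, replace $f_p$ by its expansion and use Fourier inversion. The density of our sum at $y$ is then

$$
\phi_V(y)-\Big(\frac{T_4}{12}+\frac{s^4\kappa^2}{4p}\Big)\phi_V^{(4)}(y)+O(T_6+N^{-2}),\tag{B4}
$$

where $V=1+s^2(\kappa-1)$ is the variance of the sum. The error is uniform in $y$, with a constant depending on $s_0$. The same formula holds if some signs are omitted from the sum, with $V,T_4,T_6$ changed accordingly.

Put $h_+=\max\{1,h\}$. Since $\mathbb E_uh=1$, Taylor's formula gives

$$
\mathbb E_uh^N\le1+\tfrac12N^2\,\mathbb E_u\big[(h-1)^2h_+^{N-2}\big].\tag{B5}
$$

The integrand is at most $h_+^N$. We split the sphere into three regions.

**Region 1: $s<s_0$.** By (B1) and (B2), $\mathbb E[h_+^N;\,s<s_0]\le C^Ns_0^{\delta N/2}$, with $C$ independent of $s_0$. Fix $s_0$ so that this is at most $e^{-N}$.

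**Region 2: $s\ge s_0$ and $T_4\le t_0$.** Let $d_*$ be the main term of (B4) at $y=1$, $s^2=p/n$ and $T_4=3j/n^2$. Since $\partial_V\phi_V(1)=O(|V-1|)$, we have $|d-d_*|\le C\mathcal E$ whenever $s\ge s_0$, where

$$
\mathcal E=\frac\zeta N\Big|s^2-\frac pn\Big|+\Big|T_4-\frac{3j}{n^2}\Big|+T_6+N^{-2}.
$$

Averaging, and using Region 1, gives $|\bar d-d_*|\le C\,\mathbb E\mathcal E$. Thus $|h-1|\le C(\mathcal E+\mathbb E\mathcal E)$ for $s\ge s_0$.

Write $u=g/|g|$ with $g$ standard Gaussian, so that $|g|$ is independent of $u$. The variable

$$
|g|^4\Big(T_4-\frac{3j}{n^2}\Big)=\sum_{l\le j}(g_l^4-3)-\frac{3j}{n^2}(|g|^4-n^2)
$$

has $L^4$ norm $O(\sqrt N)$. Similarly $\|s^2-p/n\|_{L^4}=O(N^{-1/2})$ and $\|T_6\|_{L^4}=O(N^{-2})$. Hence $\|\mathcal E\|_{L^4}\le C\zeta N^{-3/2}$. For $s\ge s_0$ we also obtain

$$
N|h-1|\le C\big(1+\sqrt N\,|s^2-p/n|+NT_4\big).
$$

By concentration on the sphere, $\sqrt N(s^2-p/n)$ is uniformly subgaussian. The function $T_4^{1/4}$ is $1$-Lipschitz with mean at most $(3/n)^{1/4}$, so

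$$
\mathbb P(T_4\ge t)\le2e^{-cn\sqrt t}\qquad(t\ge48/n).
$$

If $t_0$ is small, this tail dominates $e^{CNt}$ for $t\le t_0$. We can therefore fix $t_0$ so that $\mathbb E[e^{2N|h-1|};\,\text{Region 2}]\le C$. By Cauchy–Schwarz, Region 2 contributes at most $C\zeta^2N^{-3}$ to the expectation in (B5).

**Region 3: $s\ge s_0$ and $T_4>t_0$.** For $\vartheta^2\le t_0/2$ put

$$
\Lambda=\{l\le j:|u_l|>\vartheta\},\qquad v^2=1-\sum_{l\in\Lambda}u_l^2,\qquad\Sigma=\sum_{l\in\Lambda}u_l\epsilon_l.
$$

Then $|\Lambda|\le\vartheta^{-2}$. Since $T_4\le1-v^2+\vartheta^2$, we have $s_0^2\le v^2\le1-t_0/2$. Apply (B4) with the signs in $\Lambda$ omitted:

$$
d(u)\le\mathbb E_\epsilon\,\phi_{v^2}(1-\Sigma)+C\vartheta^2+o(1).
$$

The key inequality uses only $v\le1$ and the symmetry of $\Sigma$:

$$
\mathbb E_\epsilon\,\phi_{v^2}(1-\Sigma)\le\frac1v\,\mathbb E_\epsilon\,\phi(1-\Sigma)=\frac{\phi(1)}v\,\mathbb E_\epsilon\big[e^{-\Sigma^2/2}\cosh\Sigma\big]\le\frac{\phi(1)}v.
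$$

Thus $h_+\le(1+C\vartheta^2)/v$ for large $N$, with $C$ independent of $\vartheta$. Sum over the polynomially many sets $\Lambda$ and use (B2):

$$
\mathbb E[h_+^N;\,\text{Region 3}]\le N^{C(\vartheta)}\big[(1+C\vartheta^2)(1-t_0/2)^{\delta/4}\big]^N.
$$

For small $\vartheta$ this is exponentially small. The three regions together give (B3), and hence (9). ∎

## Appendix C. The second moment at $p=N$

We prove part 2 of Theorem 3. First take $m_0=0$ and fix one Boolean pattern $x$. Revealing the other Boolean patterns and $p-N$ of the Gaussian ones can only help the decoder. We may therefore assume $K=xx^T+W$ with $W\sim\mathcal W_N$. We use (3) with $n=N+1$.

**Two configurations.** Let $x'\ne\pm x$ be Boolean, and put $q=x\cdot x'/N$ and $w=\sqrt{1-q^2}\ge N^{-1/2}$. Given $x$, the function $\mathbb E\,g_K$ is a density of $u_1x+\sqrt{1-u_1^2}\,z$, with $z$ standard Gaussian in $\mathbb R^N$.

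This version of the density is lower semicontinuous, by Fatou's lemma. The version obtained by conditioning on $u_1$ is continuous away from $\pm x$, and so it bounds the first one there. Hence

$$
\mathbb E[\ell_{x'}(K)\mid x]\le\sqrt N\int_{-1}^1\exp\Big\{N\frac{qy-y^2}{1-y^2}\Big\}\frac{dy}{1-y^2}.
$$

With $y=\tanh t$, the exponent becomes $\frac N2[1-w\cosh(2t-\operatorname{artanh}q)]$. The right side is therefore at most $\sqrt{\pi/w}\,e^{N(1-w)/2}$.

A uniform $x'$ has overlap $q$ with probability at most $e^{-N\iota(q)}$. Moreover,

$$
\iota(q)-\frac{1-w}2\ge\frac{q^4}{12}+\frac{w(1-w)}2\ge\frac{q^2}{12}.\tag{C1}
$$

For $x'=\pm x$ we use (4) instead:

$$
\mathbb E\,\ell_x(K)^{1/2}=e^{N/4}\prod_{i=1}^N(\mathbb E\chi_i)^{1/2}\,\mathbb E\chi_i^{-1/2}\le N^Ce^{N/4},\tag{C2}
$$

because each factor in the product is finite and equals $1+O(1/i)$.

**Two replicas.** For $t\in(0,1]$ let

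$$
L=2^{-N}\sum_{x'}\ell_{x'}(K),\qquad U=2^{-N}\sum_{x':\,q^2\ge t}\ell_{x'}(K).
$$

Treat the terms $x'=\pm x$ by (C2), noting that $\ln2-\frac12>\frac1{12}$. Treat the others by (C1) and Jensen's inequality. This gives $\mathbb E\,U^{1/2}\le N^Ce^{-Nt/24}$.

The variable $L$ is the density of the law of $K$ relative to $\mathcal W_{N+1}$, so $\mathbb E L^{-1}\le1$. If $x'$ is drawn from the posterior, Hölder's inequality gives

$$
\mathbb P(q^2\ge t)=\mathbb E\frac UL\le\mathbb E\Big(\frac UL\Big)^{1/3}\le(\mathbb E\,U^{1/2})^{2/3}\le N^Ce^{-Nt/36}.\tag{C3}
$$

**Decoders.** Let $\beta=\mathbb P(|\hat\sigma\cdot x|\ge\varepsilon N)$. Given $K$ and $\hat\sigma$, the vectors $x,x'$ are independent posterior samples. Condition both on having absolute overlap at least $\varepsilon$ with $\hat\sigma$. Under this conditioning,

$$
\mathbb E q^2=N^{-2}\|\mathbb E\,xx^T\|_F^2\ge N^{-4}\big(\hat\sigma^T\,\mathbb E[xx^T]\,\hat\sigma\big)^2\ge\varepsilon^4.
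$$

So $q^2\ge\varepsilon^4/2$ with conditional probability at least $\varepsilon^4/2$. By Jensen's inequality, the unconditional probability of this event is at least $\beta^2\varepsilon^4/2$. We may assume $\varepsilon^4\ge1/N$, since otherwise the claim is trivial. Then (C3) gives $\beta\le N^Ce^{-N\varepsilon^4/144}$.

Take a union bound over the $k$ patterns. Finally, the law with a cue of quality $m_0>0$ has density $\prod_i(1+\eta_ix_i)$ relative to the law in which the signs of the cue are uniform and independent of the network. The second moment of this density is $(1+m_0^2)^N$. Cauchy–Schwarz completes the proof. ∎
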